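# Dimension-free improvement of efficiency using a graphical model for the covariates

Claude

*Autonomous unpublished manuscript*

**Abstract:** A model for the covariates can sharpen the estimation of a mean outcome, provided that the mean of a working regression function can be estimated efficiently under that model. We show that graphical models allow this with no restriction on the number of covariates, even when their distribution cannot be estimated consistently. For discrete covariates on a known graph of bounded degree, we repeatedly exchange entries between subjects and average the results. The estimator fits no parameter, runs in polynomial time, and is exactly unbiased. Under positivity and spectral gap conditions, its variance attains the information bound for every function, up to a term of order $n^{-2}$ that is free of the dimension. Cross-fitting then gives robust and locally efficient inference on the outcome. Two converses, valid for all estimators, show what limits the gain. For ferromagnetic Ising covariates, the bound is uniformly attainable below the tree uniqueness threshold, whereas above it the entire gain can be lost. For Gaussian graphical models with degree $\Delta$ and condition number $\kappa$, the minimax excess over the bound is of exact order $\min(1,\kappa\Delta/n)$.

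**MSC2020 subject classifications:** Primary 62G20; secondary 62H22, 62C20.

**Keywords and phrases:** Augmented estimator, Markov random field, Rao–Blackwellization, spectral gap, tangent space.

## 1. Introduction

Is a model for the covariates still useful when it has far more parameters than there are subjects? Suppose that $Y$ indicates a disease and that $X=(X_1,\dots,X_p)$ records genotypes at $p$ loci. Given a working regression function $\mu(X)$, Mao (2024) estimates $\theta=E(Y)$ by
$$\mathbb P_nY-(\mathbb P_n-\hat{\mathbb E})\mu ,\tag{1}$$
where $\mathbb P_n$ is the empirical measure and $\hat{\mathbb E}\mu$ is an efficient estimator of $E\mu(X)$ under a covariate model $\mathcal M_X$. That theory keeps $p$ fixed and leaves the high-dimensional case open.

Independent loci give a reason for hope. Let $\hat{\mathbb E}$ be the product of the empirical marginals, and let $\mu_S$, $S\subset\{1,\dots,p\}$, be the Hoeffding components of $\mu$. Then
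$$n\,\mathrm{var}(\hat{\mathbb E}\mu)=\sum_{S\neq\emptyset}n^{1-|S|}E\mu_S^2\le\sum_{|S|=1}E\mu_S^2+n^{-1}\mathrm{var}(\mu)$$
(see Kuntz, Crucinio and Johansen, 2022). The first term on the right is the information bound, and the second does not involve $p$.

This calculation does not extend in any obvious way. Dependent covariates have no such orthogonal decomposition, and plugging in the maximum likelihood estimator can fail. For example, fit independent Gaussian distributions to standard normal covariates. The function $\mu=p^{-1/2}\sum_v(X_v^4-6X_v^2+3)$ has variance 24, but its plug-in mean has bias $6p^{1/2}(n-1)/n^2$, which matters as soon as $p$ is of order $n$. Cross-fitting (Chernozhukov et al., 2018) removes the effect of estimating $\mu$, but does not supply $\hat{\mathbb E}$.

Existing efficiency theory restricts either the dimension or the target. Portnoy (1988) treats exponential families with a slowly growing number of parameters. Koltchinskii and Zhilova (2021) treat smooth functionals of Gaussian models with $p\le n^\alpha$, $\alpha<1$. Janková and van de Geer (2018) allow $p>n$ and an unknown sparse graph, for linear functionals of the precision matrix. Semi-supervised methods (Zhang, Brown and Cai, 2019; Xu, Witten and Shojaie, 2025) take their information from additional observations of $X$.

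We show that a known conditional independence graph can be fully exploited for every $\mu$ and every $p$. The sample size needed depends on the degree of the graph and the strength of dependence. The main step is a quantitative form of the Hammersley–Clifford theorem: a function that is nearly conserved by certain exchanges between two subjects must be close to the tangent space. Such exchanges are familiar from conditional testing (Diaconis and Sturmfels, 1998) and conditional knockoffs (Huang and Janson, 2020), where they serve to make tests valid. Caputo and Sinclair (2023) and Caputo and Morellini (2025) prove convergence rates for related spin-exchange dynamics, whose moves require known interactions. Here all interactions are unknown.

## 2. General theory

### 2.1. Set-up

Let $(Y^i,X^i)$ $(i=1,\dots,n)$ be independent copies of $(Y,X)$, with $EY^2<\infty$. Write $\mathbb P$ for the law of $X$, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for $L_2$ inner products and norms. Let $G$ be a known graph on $\{1,\dots,p\}$ with degrees at most $\Delta$, where $\Delta\ge1$. Write $u\sim v$ for adjacency, $N(v)$ for the neighbors of $v$, and $N[v]=N(v)\cup\{v\}$. We consider two models (Lauritzen, 1996).

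In the *discrete model*, $\mathcal M_X$ consists of the strictly positive laws on $\{1,\dots,q\}^p$ that are Markov with respect to $G$. By the Hammersley–Clifford theorem, their logarithms are exactly the normalized sums of clique functions, that is, functions of $x_C$ with $C$ a complete subset of $G$. The tangent space $\mathcal H_X$ consists of the centered sums of clique functions.

In the *Gaussian model*, $\mathcal M_X$ consists of the laws $N(\nu,\Omega^{-1})$ with $\Omega_{uv}=0$ for $u\notin N[v]$. Here $\mathcal H_X$ is spanned by the centered versions of $x_v$ and $x_ux_v$, $u\in N[v]$.

In either model, let $\mathcal T_n$ be the sufficient statistic formed by the sample means of these functions, uncentered. Let $\Pi$ be the projection onto $\mathcal H_X$, and put $\Pi_\perp\mu=\mu-\mathbb P\mu-\Pi\mu$. The information bound for $\mathbb P\mu$ is $\|\Pi\mu\|^2$. The law of $Y$ given $X$ is unrestricted, so by Theorem 1 of Mao (2024) the bound for $\theta$ is
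$$\sigma_0^2=\mathrm{var}(Y)-\|\Pi_\perp\mu_0\|^2,\qquad \mu_0(X)=E(Y\mid X).$$

**Definition 1.** *A possibly randomized estimator $\hat{\mathbb E}$ has cost $K$ at $\mathbb P$ if, for all $n\ge2$ and $\mu\in L_2(\mathbb P)$, the remainder $R_n(\mu)=\hat{\mathbb E}\mu-\mathbb P\mu-\mathbb P_n\Pi\mu$ has mean zero, is uncorrelated with $\mathbb P_n\Pi\mu$, and satisfies*
$$nE R_n(\mu)^2\le\min(1,K/n)\|\Pi_\perp\mu\|^2 .$$

Such an estimator is unbiased, with
$$\|\Pi\mu\|^2\le n\,\mathrm{var}(\hat{\mathbb E}\mu)\le\|\Pi\mu\|^2+\min(1,K/n)\|\Pi_\perp\mu\|^2.\tag{2}$$
It is never worse than $\mathbb P_n\mu$, and it realizes at least a fraction $1-K/n$ of the ideal variance reduction.

### 2.2. Recombination and the tangent space

Consider the discrete model. Let $E_v$ denote conditional expectation given all covariates except $X_v$, and let $D_v=1-E_v$. We use two conditions, with constants $b>0$ and $\lambda\in(0,1]$.

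(C1) (Positivity): Given the other covariates, each value of each $X_v$ has probability at least $b$.

(C2) (Spectral gap): $\lambda\,\mathrm{var}(f)\le\sum_v\|D_vf\|^2$ for every function $f$.

Condition (C2) says that the continuous-time Gibbs sampler has spectral gap at least $\lambda$. It holds with $\lambda=1$ under independence, and with $\lambda$ free of $p$ under Dobrushin's condition (Wu, 2006). The estimator does not use $b$ or $\lambda$.

Color $G$ greedily, obtaining classes $I_1,\dots,I_{\Delta+1}$ with no edge inside any class.

**Definition 2** (Recombination). *In one step, choose two subjects and a color $j$ uniformly at random. At each $v\in I_j$ for which the two subjects agree on all of $N(v)$, exchange their values of $X_v$ with probability $1/2$, independently over $v$. Start from the observed covariates, let $\mathbb P_n^{(t)}$ be the empirical measure after $t$ steps, and set*
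$$\hat{\mathbb E}\mu=n^{-2}\sum_{t=1}^{n^2}\mathbb P_n^{(t)}\mu .$$

A step takes $O(p\Delta)$ operations and two evaluations of $\mu$.

For a pair $(x,x')$, let $\tau_v$ exchange $x_v$ and $x'_v$ if $x_{N(v)}=x'_{N(v)}$, and do nothing otherwise. Write $(f\oplus f)(x,x')=f(x)+f(x')$. Every clique containing $v$ lies in $N[v]$, so $\tau_v$ preserves $h\oplus h$ for each clique function $h$. In particular, it preserves $\mathbb P\times\mathbb P$. The $\tau_v$ within a color are commuting involutions. Hence
$$Q_j=\prod_{v\in I_j}(1+\tau_v)/2$$
is an orthogonal projection in $L_2(\mathbb P\times\mathbb P)$. Let $Q$ be the average of the $Q_j$. For centered $f$, define
$$\Psi_f=(1-Q)(f\oplus f),\qquad \Gamma f(x)=E\Psi_f(x,X'),$$
where $X'\sim\mathbb P$. The kernel $\Psi_f$ is symmetric and centered, and $0\le Q\le1$. Therefore
$$\langle g,\Gamma f\rangle=\tfrac12\langle g\oplus g,(1-Q)(f\oplus f)\rangle,\qquad\|\Psi_f\|^2\le2\langle f,\Gamma f\rangle.\tag{3}$$
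Thus $\Gamma$ is self-adjoint and vanishes on $\mathcal H_X$. The following lemma, proved in Section 5.1, bounds it from below on the orthocomplement.

**Lemma 1** (Dimension-free gap). *Under (C1) and (C2), every centered $f$ satisfies*
$$\langle f,\Gamma f\rangle\ge\gamma\|\Pi_\perp f\|^2,\qquad\gamma=\lambda b^{3\Delta}/(160\Delta^5).$$

**Theorem 1** (Efficiency in any dimension). *Under (C1) and (C2), for every $p$, the recombination estimator has cost*
$$K=1280\,\Delta^5b^{-3\Delta}\lambda^{-1}.$$
*The same is true of the Rao–Blackwell estimator $E(\mathbb P_n\mu\mid\mathcal T_n)$.*

*Proof.* Each step preserves the law of the sample and the value of $\mathbb P_nh$ for $h\in\mathcal H_X$. With $g=\Pi_\perp\mu$, it follows that $R_n(\mu)=\hat{\mathbb E}g$. It also follows that this remainder is centered, is uncorrelated with $\mathbb P_n\Pi\mu$, and has second moment at most $\|g\|^2/n$.

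By Lemma 1, there is a centered $f$ with $\Gamma f=g$ and $\langle f,g\rangle\le\|g\|^2/\gamma$. The transition operator $\mathcal Q$ of one step is an average of orthogonal projections, so $0\le\mathcal Q\le1$. Put $L=1-\mathcal Q$ and $F=(n/2)\mathbb P_nf$. Then $LF$ is the U-statistic with kernel $\Psi_f/2$. Its Hoeffding decomposition and (3) give
$$LF=\mathbb P_ng+\rho,\qquad\|\rho\|^2\le\frac{\langle f,g\rangle}{n(n-1)},\qquad\langle F,LF\rangle=\tfrac12\langle f,g\rangle .$$
By stationarity, the average of $\rho$ along the chain has norm at most $\|\rho\|$. The average of $LF$ has second moment at most
$$2n^{-2}\sum_{k\ge0}\langle LF,\mathcal Q^kLF\rangle=2n^{-2}\langle F,LF\rangle=n^{-2}\langle f,g\rangle .$$
Hence
$$E(\hat{\mathbb E}g)^2\le\frac{4\langle f,g\rangle}{n(n-1)}\le\frac{8\|g\|^2}{\gamma n^2}.$$
Finally, $E(\mathbb P_n\mu\mid\mathcal T_n)=E(\hat{\mathbb E}\mu\mid\mathcal T_n)$, and $\mathbb P_n\Pi\mu$ is a function of $\mathcal T_n$. Jensen's inequality gives the last claim. □

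*Remark 1.* The chain need not mix, or even be irreducible, on the data sets sharing the observed $\mathcal T_n$. The passage from two observations to $n$ follows an idea of Johnson (2020) for conditioning on a sum. The bound on the time average is the standard one for reversible chains (Kipnis and Varadhan, 1986). The new ingredient is Lemma 1.

### 2.3. Cross-fitted augmented estimation

Let $n$ be even and split the sample into halves. Evaluate (1) on each half, with a function $\hat\mu$ fitted by any method on the other half. Let $\hat\theta$ be the average of the two results.

**Theorem 2** (Inference on the outcome). *In either model, let $\hat{\mathbb E}$ have cost $K$. Suppose that both fits satisfy $E\|\hat\mu-\mu^*\|^2\le\varepsilon^2$ for some nonrandom $\mu^*\in L_2(\mathbb P)$, which may differ from $\mu_0$. Put $\varphi=Y-\theta-\Pi_\perp\mu^*(X)$. Then $E\hat\theta=\theta$, and*
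$$n^{1/2}\|\hat\theta-\theta-\mathbb P_n\varphi\|\le3\varepsilon+2(K/n)^{1/2}\|\mu^*\|,\tag{4}$$
$$\sigma^2:=\mathrm{var}(\varphi)=\sigma_0^2+\|\Pi_\perp(\mu^*-\mu_0)\|^2.$$

*Now let $p$, $G$, $\mu^*$ and the joint law vary with $n$. Assume that $\varepsilon\to0$, that $K/n\to0$, and that $EY^4$, $\mathbb P\mu^{*4}$ and $1/\sigma$ are bounded. In the discrete model, assume (C1) and (C2) with $\Delta,b,\lambda$ fixed. Then*
$$n^{1/2}(\hat\theta-\theta)/\hat\sigma\to_dN(0,1),$$
*where $\hat\sigma$ is the batch estimator defined in Section 5.2.*

Inference is thus valid under a wrong working regression and efficient under a consistent one. The covariate model imposes no growth condition on $p$, not even one on $\log p$.

## 3. Applications

The lower bounds in this section concern $\mathbb P\mu$ for a known $\mu$, which is the case $Y=\mu(X)$. They therefore reflect the covariate model alone. They apply to all estimators, whatever their bias or computing time.

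### 3.1. Covariates following an Ising model

Take the discrete model with values $\pm1$. Let $\mathcal I(G,\beta)$ be the set of laws
$$\mathbb P(x)\propto\exp\Big(\sum_{\{u,v\}:\,u\sim v}J_{uv}x_ux_v+\sum_vh_vx_v\Big),\qquad0\le J_{uv}\le\beta,\quad|h_v|\le\beta .$$
When $G$ has no triangles, $\mathcal M_X$ is this same family with unrestricted parameters.

**Theorem 3** (Sharp threshold). *Fix $\Delta\ge2$ and $\beta>0$.*

*(a) If $(\Delta-1)\tanh\beta<1$, there is a constant $K(\Delta,\beta)$ such that recombination has that cost at every law in $\mathcal I(G,\beta)$, for every $G$ with degrees at most $\Delta$.*

*(b) If $(\Delta-1)\tanh\beta>1$, there is $c_0>0$ with the following property. For every $n$, there are a graph $G$ with degrees at most $\Delta$, a function $|\mu|\le1$ and a family $\mathcal P\subset\mathcal I(G,\beta)$ on which*
$$\mathrm{var}(\mu)\ge c_0,\qquad\|\Pi\mu\|^2\le4n^{-1/5},$$
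*while every estimator $\tilde\theta$ satisfies*
$$\sup_{\mathbb P\in\mathcal P}\big\{nE(\tilde\theta-\mathbb P\mu)^2-\mathrm{var}(\mu)\big\}\ge-40n^{-1/5}.$$

*Proof.* Condition (C1) holds with $b=\{1+e^{2\beta(\Delta+1)}\}^{-1}$. Under the hypothesis of (a), Theorem 1 of Mossel and Sly (2013) bounds the continuous-time spectral gap below by a positive constant depending only on $(\Delta,\beta)$, for every such graph and law. This is (C2), so our Theorem 1 applies. Part (b) is proved in Section 5.4. □

In (b), the information bound promises to remove almost all the variance of the sample mean. Yet no estimator removes any fixed fraction of it throughout $\mathcal P$.

**Example 1** (Linked loci). A path has $\Delta=2$, so (a) applies for every $\beta$. Suppose that the true law is the symmetric binary Markov chain with lag-one correlation $\varrho\in[0,1)$, and let $\mu=X_vX_{v+k}$. The products $X_uX_{u+1}$ are independent with mean $\varrho$, and $\mu$ is a product of $k$ of them. Hence
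$$\mathrm{var}(\mu)=1-\varrho^{2k},\qquad\|\Pi\mu\|^2=k\varrho^{2k-2}(1-\varrho^2).$$
Nearly all the variance of a long-range interaction is removed, although the transition probabilities at every locus are unknown.

### 3.2. Covariates following a Gaussian graphical model

Here the cost can be determined up to a universal constant.

**Theorem 4** (Gaussian covariates). *If the largest eigenvalue of $\Omega$ is at most $\kappa$ times the smallest, then $\hat{\mathbb E}\mu=E(\mathbb P_n\mu\mid\mathcal T_n)$ has cost $13\kappa\Delta$, for every $p$.*

For the converse, define
$$\mathcal R_n(\Delta,\kappa)=\sup_{G,\mathcal P,\mu}\ \inf_{\tilde\theta}\ \sup_{\mathbb P\in\mathcal P}\big\{nE(\tilde\theta-\mathbb P\mu)^2-\|\Pi\mu\|^2\big\}.$$
The outer supremum is over graphs of any size with degrees at most $\Delta$, families $\mathcal P$ in the Gaussian model with condition numbers at most $\kappa$, and functions with $\mathrm{var}(\mu)\le1$ throughout $\mathcal P$.

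**Theorem 5** (Minimax excess). *There are universal constants $c,C>0$ such that, whenever $\Delta\ge4$, $\kappa\ge21$ and $\min(n,\kappa\Delta)\ge C$,*
$$c\min(1,\kappa\Delta/n)\le\mathcal R_n(\Delta,\kappa)\le\min(1,13\kappa\Delta/n).$$

In this range, the information bound is uniformly attainable if and only if $\kappa\Delta=o(n)$. The proofs are in Sections 5.3 and 5.5.

## 4. Discussions

When $p$ is much larger than $n$, the covariate law cannot in general be estimated in total variation. Theorems 1 and 4 show that the mean of any given function can still be estimated about as well as fixed-dimensional theory predicts. Theorems 3 and 5 identify what can go wrong: high degree or long-range dependence allows many undetectable interactions to add up to a bias. A tangent space calculation does not reveal this.

The results take the graph as given. Any graph containing the true one preserves unbiasedness, but an omitted edge can cause bias. Full efficiency for $\theta$ also needs a consistent fit of $\Pi_\perp\mu_0$, and Theorem 2 gives the loss otherwise.

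We have not optimized the constant in Theorem 1, which is exponential in $\Delta$, and we claim no running time for the Gaussian estimator. The boundary case $(\Delta-1)\tanh\beta=1$ and nonparametric graphical models for continuous covariates are not settled here.

## 5. Proofs and technical details

### 5.1. Proof of Lemma 1

We use two consequences of the Markov property. First, $E_u$ and $E_v$ commute unless $u\sim v$. In particular, $E_I:=E(\cdot\mid X_{I^c})=\prod_{v\in I}E_v$ for a color class $I$. Second, if $U\supset N[v]$, then $E_v$ commutes with $E(\cdot\mid X_U)$. Hence $E(D_v\,\cdot\mid X_U)$ is the orthogonal projection onto
$$\mathcal W_{v,U}=\{g(X_U):E_vg=0\}.$$
Also, by (C1), each value of $X_U$ has probability at least $b^{|U|}$. Define
$$\ell_v=E(D_vf\mid X_{N[v]}),\qquad r_j=(1-E_{I_j})f-\sum_{v\in I_j}\ell_v,\qquad\mathcal E=\sum_j\|r_j\|^2 .$$

*Step 1: exchanges control the residuals.* We show that
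$$\mathcal E\le4\Delta b^{-\Delta}\langle f,\Gamma f\rangle.\tag{5}$$
Fix $I=I_j$. Given $X_{I^c}$, the covariates in $I$ are independent, and $f$ has Hoeffding components
$$f_S=\prod_{v\in S}D_v\prod_{v\in I\setminus S}E_v\,f,\qquad S\subset I.$$
Since $\ell_v=E(f_{\{v\}}\mid X_{N[v]})$,
$$\|r_j\|^2=\sum_{|S|\ge2}\|f_S\|^2+\sum_{v\in I}\|f_{\{v\}}-\ell_v\|^2 .$$

Take independent $X,X'$ and condition on $X_{I^c}=z$, $X'_{I^c}=z'$. Call $v$ *matched* if $z_{N(v)}=z'_{N(v)}$. The pairs $(X_v,X'_v)$, $v\in I$, are independent, and $F_S=f_S\oplus f_S$ are the Hoeffding components of $f\oplus f$ with respect to these pairs. Each $\tau_v$ is a measure-preserving map of one pair, so $Q_j$ respects this decomposition. Thus
$$\|(1-Q_j)(f\oplus f)\|^2=\sum_S\|(1-Q_j)F_S\|^2 .$$

If $|S|\ge2$, fix $v\in S$ and suppose that it is matched. Expanding $F_S\cdot\tau_vF_S$ gives four products. In each, some variable occurs in only one factor and integrates that factor to zero. Conditionally, therefore,
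$$\|(1-Q_j)F_S\|^2\ge\|(1-\tau_v)F_S/2\|^2=\tfrac12\{E(f_S^2\mid z)+E(f_S^2\mid z')\}.$$
Given either $z$ or $z'$, a match has probability at least $b^\Delta$. The unconditional contribution of $S$ is thus at least $b^\Delta\|f_S\|^2$.

If $S=\{v\}$ and $v$ is matched, then $(1-Q_j)F_S=\{\delta(X_v)-\delta(X'_v)\}/2$, where
$$\delta(a)=f_{\{v\}}(a,z)-f_{\{v\}}(a,z')$$
has conditional mean zero. The conditional second moment is $E\delta(X_v)^2/2$. Given a match at the value $s$, the configurations $z,z'$ are independent and identically distributed, and $X_v$ is independent of both. The unconditional contribution is therefore
$$\sum_s\mathbb P(X_{N(v)}=s)^2\,E\{\mathrm{var}(f_{\{v\}}\mid X_{N[v]})\mid X_{N(v)}=s\}\ge b^\Delta\|f_{\{v\}}-\ell_v\|^2.$$
Summing over $S$ gives $\|(1-Q_j)(f\oplus f)\|^2\ge b^\Delta\|r_j\|^2$. Now (3) and $2(\Delta+1)\le4\Delta$ yield (5).

*Step 2: the local functions can be glued.* We construct a sum $h$ of clique functions with
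$$\sum_j\|(1-E_{I_j})(f-h)\|^2\le5\Delta^2b^{-2\Delta}\mathcal E.\tag{6}$$
For an edge $e=\{u,v\}$, let $U_e=N[u]\cup N[v]$ and $f^e=E(f\mid X_{U_e})$. Note that $|U_e|\le2\Delta$. If $v\in I_j$, then $D_vr_j=D_vf-\ell_v$. Hence
$$D_vf^e=\ell_v+\epsilon_{v,e},\tag{7}$$
where $\epsilon_{v,e}$ is the projection of $r_j$ onto $\mathcal W_{v,U_e}$.

The functions $\epsilon_{v,e}$ and $\epsilon_{v',e'}$ are orthogonal if $v'\notin U_e$. Since $I_j\cap U_e\subset N(u)$, each is non-orthogonal to at most $\Delta^2$ of those with $v'\in I_j$, itself included. With sums over $v\in I_j$ and $e\ni v$, we get
$$\sum\|\epsilon_{v,e}\|^2=\Big\langle r_j,\sum\epsilon_{v,e}\Big\rangle\le\Delta\|r_j\|\Big(\sum\|\epsilon_{v,e}\|^2\Big)^{1/2}.$$
Summing over colors gives
$$\sum_v\sum_{e\ni v}\|\epsilon_{v,e}\|^2\le\Delta^2\mathcal E.\tag{8}$$

Let $[g]_S$ and $|g|$ denote the Hoeffding components and the $L_2$ norm of $g$ under the *uniform* law on $\{1,\dots,q\}^p$. If $g$ depends on at most $m$ coordinates, then
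$$\|g\|^2\le q^m|g|^2,\qquad|g|^2\le(qb)^{-m}\|g\|^2,\tag{9}$$
where we used $qb\le1$. Since $E_vg$ does not depend on $x_v$, we have $[D_vg]_S=[g]_S$ for $v\in S$. Applying (7) at both ends of $e$ thus gives
$$[\ell_u-\ell_v]_S=[\epsilon_{v,e}-\epsilon_{u,e}]_S\qquad\text{whenever }S\supset e=\{u,v\}.\tag{10}$$

Define
$$h=\sum_C[\ell_{\min C}]_C,$$
the sum being over nonempty complete sets $C$. Consider a set $S\ni v$. If $S\not\subset N[v]$, then $[h]_S=[\ell_v]_S=0$. If $S\subset N[v]$, then $[h]_S=[\ell_u]_S$ for some $u\in S$. Indeed, for complete $S$ take $u=\min S$. Otherwise take $u\in S$ with $S\not\subset N[u]$, so that both sides vanish. In either case $u=v$ or $u\sim v$.

It follows that $g_v=\sum_{S\ni v}[h-\ell_v]_S$ depends only on $x_{N[v]}$ and, by (10), that
$$|g_v|^2\le\sum_{e=\{u,v\}:\,u\sim v}|\epsilon_{v,e}-\epsilon_{u,e}|^2 .$$
Moreover, $D_vh-\ell_v=D_vg_v$. Using (8), (9) and $q^{\Delta+1}(qb)^{-2\Delta}\le b^{-2\Delta}$, we obtain
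$$\sum_v\|D_vh-\ell_v\|^2\le4\Delta^2b^{-2\Delta}\mathcal E .$$
A clique meets $I_j$ at most once, so $(1-E_{I_j})h=\sum_{v\in I_j}D_vh$. Hence
$$(1-E_{I_j})(f-h)=r_j+\sum_{v\in I_j}(\ell_v-D_vh).$$
This is an orthogonal sum, because $\ell_v-D_vh\in\mathcal W_{v,N[v]}$, and these spaces are orthogonal to each other and to $r_j$. This proves (6).

*Step 3: the colors control the variance.* We show that every $g$ satisfies
$$\mathrm{var}(g)\le8\Delta^2\lambda^{-1}\sum_j\|(1-E_{I_j})g\|^2.\tag{11}$$
The argument combines the proof of the detectability lemma in Anshu, Arad and Vidick (2016) with the projection inequality of Gao (2015).

Center $g$ and relabel the vertices in order of color. Put $\psi_0=g$, $\psi_k=E_k\psi_{k-1}$ and $\delta_k=\|\psi_k-\psi_{k-1}\|$. Then
$$s:=\sum_k\delta_k^2=\|g\|^2-\|\psi_p\|^2.$$
We have $D_v\psi_v=0$. A later step $k$ cannot increase $\|D_v\psi_k\|$ unless $k\sim v$, in which case the increase is at most $\delta_k$. By (C2),
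$$\lambda\|\psi_p\|^2\le\sum_v\Big(\sum_{k\sim v}\delta_k\Big)^2\le\Delta^2s .$$
Hence $\|g\|^2\le2\Delta^2s/\lambda$.

Next put $\phi_0=g$ and $\phi_j=E_{I_j}\phi_{j-1}$, so that $\phi_{\Delta+1}=\psi_p$ and $\sum_j\|\phi_{j-1}-\phi_j\|^2=s$. Then
$$s\le2\langle g,g-\psi_p\rangle=2\sum_j\langle(1-E_{I_j})g,\phi_{j-1}-\phi_j\rangle\le2s^{1/2}\Big(\sum_j\|(1-E_{I_j})g\|^2\Big)^{1/2}.$$
This proves (11).

Since $\|\Pi_\perp f\|^2\le\mathrm{var}(f-h)$, the lemma follows from (11), (6) and (5). □

### 5.2. Proof of Theorem 2

Let $\hat\theta_m$ be (1) evaluated on $m\ge2$ observations independent of $\hat\mu$. Then
$$\hat\theta_m-\theta-\mathbb P_m\varphi=R_m(\hat\mu)-\mathbb P_m\Pi_\perp(\hat\mu-\mu^*).$$
Given $\hat\mu$, the right side is centered. Definition 1 and the triangle inequality give
$$m^{1/2}\|\hat\theta_m-\theta-\mathbb P_m\varphi\|\le2\varepsilon+(K/m)^{1/2}\|\mu^*\|.\tag{12}$$
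Taking $m=n/2$ and averaging proves unbiasedness and (4). The formula for $\sigma^2$ follows from $\mathrm{cov}(Y,\Pi_\perp\mu^*)=\langle\Pi_\perp\mu_0,\Pi_\perp\mu^*\rangle$.

For the limit, we first show that $\mathbb Ph^4\le C\|h\|^4$ on $\mathcal H_X$, with $C$ free of $p$. In the Gaussian model this is hypercontractivity for quadratic polynomials. In the discrete model, let $a_v$ be the largest change in $h$ caused by altering $x_v$. Since $D_vh$ depends only on $X_{N[v]}$, we have $a_v^2\le4b^{-\Delta-1}\|D_vh\|^2$. Also, $\sum_{v\in I_j}\|D_vh\|^2=\|(1-E_{I_j})h\|^2$. Hence
$$a:=\sum_va_v^2\le4(\Delta+1)b^{-\Delta-1}\|h\|^2 .$$
As $|D_v(h^2)|\le a_v(2|h|+a_v)$, condition (C2) gives $\lambda\,\mathrm{var}(h^2)\le8a\|h\|^2+2a^2$, as required. Thus $E\varphi^4$ is bounded. Lyapunov's theorem and (4) now give $n^{1/2}(\hat\theta-\theta)/\sigma\to_dN(0,1)$.

To define $\hat\sigma$, choose $m\ge2$ with $K/m\to0$ and $m/n\to0$. For bounded $K$, one may take $m=\lceil n^{1/2}\rceil$. Form $\lfloor n/(2m)\rfloor$ disjoint batches of size $m$ in one half of the sample. Compute $m^{1/2}\hat\theta_m$ on each, with $\hat\mu$ from the other half, and let $\hat\sigma$ be the sample standard deviation of these values.

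By (12), $\hat\sigma$ differs by $o_p(1)$ from the sample standard deviation of the batch values of $m^{1/2}\mathbb P_m\varphi$. These are independent, with variance $\sigma^2$ and bounded fourth moments. Hence $\hat\sigma/\sigma\to_p1$. □

### 5.3. Proof of Theorem 4

We have $R_n(\mu)=\hat{\mathbb E}\Pi_\perp\mu$. It is centered, is uncorrelated with $\mathbb P_n\Pi\mu$, and has second moment at most $\|\Pi_\perp\mu\|^2/n$. This settles the case $n\le\Delta+2$, so let $n\ge\Delta+3$.

By translation, take $\nu=0$. In the Hermite expansion, $\Pi_\perp\mu=g+f$, where $g$ has degree two and is orthogonal to $\mathcal H_X$, and $f=\sum_{k\ge3}f_k$. Let $\mathbf X$ be the $n\times p$ data matrix. Bold letters with a subscript denote columns of $n$ observations.

*Degrees three and higher.* An orthogonal matrix $O$ fixing the vector $\mathbf 1$ preserves both the law of $\mathbf X$ and $\mathcal T_n$. Thus $\hat{\mathbb E}f$ is the conditional mean, given $\mathcal T_n$, of $f$ evaluated at the first row of $O\mathbf X$ and averaged over Haar-distributed $O$. By Jensen's inequality and Mehler's formula,
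$$E(\hat{\mathbb E}f)^2\le\sum_{k\ge3}E(\varrho^k)\|f_k\|^2,$$
where $\varrho$ is the inner product of the first rows of two independent copies of $O$. We can write $\varrho=n^{-1}+(1-n^{-1})\zeta$, with $\zeta$ a coordinate of a uniform unit vector in $\mathbb R^{n-1}$. Then
$$E\varrho^3=\frac{3n-2}{n^3},\qquad E\varrho^4=\frac{6n-5+3(n-1)^3/(n+1)}{n^4}.$$
Both are at most $3/n^2$, and $|\varrho|\le1$. Hence $E(\hat{\mathbb E}f)^2\le3\|f\|^2/n^2$.

*Degree two.* Let $\Lambda$ be the largest eigenvalue of $\Omega$. Put $e=\Omega X$ and write $g=e^{\mathrm T}Me-\mathrm{tr}(M\Omega)$ with $M$ symmetric. Since $\mathrm{cov}(g,X_uX_v)=2M_{uv}$, we have $M_{uv}=0$ for $u\in N[v]$. So $g=\sum_ve_v\eta_v$, where $\eta_v=(Me)_v$.

The linear form $\eta_v$ does not involve $X_v$. It is also independent of $X_{N[v]}$, because $\mathrm{cov}(e_u,X_w)=I(u=w)$. Its variance $s_v^2=(M\Omega M)_{vv}$ satisfies
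$$\Lambda\sum_vs_v^2\le\kappa\,\mathrm{tr}(M\Omega M\Omega)=\kappa\|g\|^2/2.\tag{13}$$

Let $H_v$ project $\mathbb R^n$ onto the span of $\mathbf 1$ and the columns $\mathbf X_{N(v)}$. The reflection $\mathbf X_v\mapsto(2H_v-I)\mathbf X_v$ preserves the law of $\mathbf X$, as well as $\mathcal T_n$ and $\boldsymbol\eta_v$. It reverses the sign of $(I-H_v)\mathbf e_v$. Therefore
$$n\hat{\mathbb E}g=E\Big(\sum_v\mathbf e_v^{\mathrm T}U_v\Bigm|\mathcal T_n\Big),\qquad U_v=H_v\boldsymbol\eta_v .$$

We use the following identity (Nualart, 2006, Proposition 1.3.1, after a linear change of variables). For a Gaussian density $e^{-V}$ and a vector field $U$ with square-integrable values and weak derivatives,
$$E(\nabla V^{\mathrm T}U-\mathrm{div}\,U)^2=E(U^{\mathrm T}\nabla^2V\,U)+E\,\mathrm{tr}\{(\nabla U)^2\}.$$
Here $\nabla V=(\mathbf e_v)_v$. Also $\mathrm{div}\,U=0$, since $U_v$ does not involve $\mathbf X_v$. Writing $|\cdot|$ for Euclidean and Frobenius norms, we get
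$$n^2E(\hat{\mathbb E}g)^2\le\sum_v\big(\Lambda E|U_v|^2+E|\nabla U_v|^2\big).\tag{14}$$

Let $d=|N(v)|$. By independence, $E|U_v|^2=(d+1)s_v^2$. The derivative of $U_v$ through $\boldsymbol\eta_v$ has squared norm
$$(d+1)(M\Omega^2M)_{vv}\le(d+1)\Lambda s_v^2.$$
For the derivative through $H_v$, let $Z$ be the column-centered version of $\mathbf X_{N(v)}$, and let $Z^+=(Z^{\mathrm T}Z)^{-1}Z^{\mathrm T}$. Then $\mathrm dH_v$ equals $(I-H_v)(\mathrm d\mathbf X_{N(v)})Z^+$ plus its transpose. The two terms have orthogonal ranges, so this derivative has squared norm
$$(n-d-1)|Z^+\boldsymbol\eta_v|^2+|Z^+|^2|(I-H_v)\boldsymbol\eta_v|^2 .$$
By the inverse Wishart mean, its expectation is
$$2(n-d-1)s_v^2\,\frac{\mathrm{tr}\{\mathrm{var}(X_{N(v)})^{-1}\}}{n-d-2}\le4d\Lambda s_v^2 .$$
Thus $E|\nabla U_v|^2\le9(\Delta+1)\Lambda s_v^2$. These are weak derivatives: $U$ is smooth off an algebraic set of codimension at least $n-\Delta\ge3$, which almost every line parallel to an axis avoids.

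By (13) and (14), $n^2E(\hat{\mathbb E}g)^2\le5\kappa(\Delta+1)\|g\|^2$. Combining the two parts by the Cauchy–Schwarz inequality gives
$$n^2ER_n(\mu)^2\le\{3+5\kappa(\Delta+1)\}\|\Pi_\perp\mu\|^2\le13\kappa\Delta\|\Pi_\perp\mu\|^2.\qquad\square$$

### 5.4. Proof of Theorem 3(b)

Both lower bounds join two strongly dependent blocks by many weak links. The use of such blocks resembles the gadgets of Sly (2010). The links are perturbed by random signs, in the spirit of Robins and Ritov (1997).

In both proofs $X=(A,B,Z)$, where $Z$ separates $A$ from $B$ in $G$. Then $\mathcal H_X\subset L_2(A,Z)+L_2(B,Z)$. The projections onto these two spaces commute by conditional independence, so
$$\|\Pi\mu\|^2\le\|E(\mu\mid A,Z)\|^2+\|E(\mu\mid B,Z)\|^2.\tag{15}$$

*The blocks.* We use two known facts.

- In the zero-field Ising model with all couplings $\beta$, $E(A_uA_v)$ is at least the probability that $u$ and $v$ are connected in bond percolation with parameter $\tanh\beta$ (Grimmett, 2006, Theorems 1.16 and 3.21).
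- For any percolation parameter above $1/(\Delta-1)$, there are $\alpha>0$ and arbitrarily large $\Delta$-regular graphs on which, with probability at least $1/2$, some cluster contains a fraction $\alpha$ of the vertices (Alon, Benjamini and Stacey, 2004).

Choose $\eta>0$ with $(1-\eta)\tanh\beta>1/(\Delta-1)$, and take such a graph for this parameter, with $N$ vertices. Delete edges independently with probability $\eta$, and call their endpoints *ports*. Percolate the remaining edges with parameter $\tanh\beta$.

A simple path from $u$ to $v$ avoids some edge at $u$ and some edge at $v$. There are at most $\Delta^2$ such pairs of edges, and connection avoiding a given pair is independent of the deletion of that pair. Hence
$$\Pr(u,v\text{ are connected ports})\ge\eta^2\Delta^{-2}\Pr(u,v\text{ are connected}).$$
Sum over $u,v$ and put $c_1=\eta^2\alpha^2/(2\Delta^2)$. Some deletion then gives a graph $G_0$ whose ports, labeled $1,\dots,d$, satisfy
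$$\sum_{k,l\le d}E(A_kA_l)\ge c_1N^2\ge c_1d^2$$
under the zero-field Ising law on $G_0$ with couplings $\beta$. Since $d^2\ge c_1N^2$, we can make $d$ arbitrarily large.

*The family.* Form $G$ from two copies of $G_0$, carrying $A$ and $B$, and vertices $Z_1,\dots,Z_d$. Join $Z_k$ to port $k$ in each copy. All degrees are at most $\Delta$. Let $\mathbb P_0$ be the law with coupling $\beta$ inside the copies and zero on the new edges. Set
$$\mu=d^{-1}\sum_kA_kB_k.$$
Then $\mathbb P_0\mu=0$ and $\mathbb P_0\mu^2=d^{-2}\sum_{k,l}\{E(A_kA_l)\}^2\ge c_1^2$.

Let $\delta=n^{-2/5}$. For $t\in[0,\delta]$, define $0\le r\le w$ by
$$d\log\cosh(2w)=2\delta,\qquad d\log\cosh(2r)=2(\delta-t).$$
For $\xi\in\{\pm1\}^d$, let $\mathbb P_{t,\xi}$ have coupling $w+r\xi_k$ between $Z_k$ and $A_k$, and $w-r\xi_k$ between $Z_k$ and $B_k$. These laws form $\mathcal P$. As $d\to\infty$ we have $dw^2\to\delta$, so $\mathcal P\subset\mathcal I(G,\beta)$ for large $d$.

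The field acting on $Z_k$ is $2wA_k$ if $A_k=B_k$, and $2r\xi_kA_k$ otherwise. Averaging over $Z$ multiplies the weight of $(A,B)$ by $\exp(2\delta-t+t\mu)$. The law of $(A,B)$ is therefore the exponential tilt $\mathbb Q_t\propto e^{t\mu}\mathbb P_0$, whatever $\xi$ is. Its density is at least $e^{-2}$, so $\mathrm{var}(\mu)\ge c_0:=e^{-2}c_1^2$.

The same calculation shows that $\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_{t,\xi})\le2\delta$. Let $g=E(\mu\mid A,Z)$ under $\mathbb P_{t,\xi}$. We have $|g\mu|\le1$ and $\mathbb P_0(g\mu)=0$. Pinsker's inequality gives
$$\|g\|^2=(\mathbb P_{t,\xi}-\mathbb P_0)(g\mu)\le2\delta^{1/2}.$$
The same holds with $B$ in place of $A$, and (15) yields $\|\Pi\mu\|^2\le4n^{-1/5}$.

*The risk.* Draw $\xi$ uniformly and condition on the $n$ observations of $(A,B)$. The $d$ columns of $Z$ are then independent. In column $k$, the entries with $A_k=B_k$ have a law free of $(t,\xi)$. On the remaining $m\le n$ entries, given $\xi_k$, the signs $Z_kA_k$ are independent with mean $\xi_k\tanh(2r)$. Their mixture has $\chi^2$-divergence from fair signs satisfying
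$$1+\chi^2=E\{1+\xi_k\xi_k'\tanh^2(2r)\}^m\le\cosh(4nw^2)\le\exp(8n^2w^4),$$
where $\xi'$ is an independent copy of $\xi$. Over all columns the bound is $\exp(8n^2dw^4)$, which tends to one as $d\to\infty$ with $n$ fixed.

Uniformly in $t$, the mixture is thus within $o(1)$ in total variation of an $n$-sample from $\mathbb Q_t$ followed by a randomization free of $t$. We may truncate $\tilde\theta$ to $[-1,1]$, so this replacement changes its risk by $o(1)$, uniformly over estimators.

In the family $\mathbb Q_t$, both the Fisher information and the derivative of $\mathbb Q_t\mu$ equal $\mathrm{var}_t(\mu)$. Give $t$ the prior density $(2/\delta)\sin^2(\pi t/\delta)$, whose information is $4\pi^2/\delta^2$. Let $\bar V$ be the prior mean of $\mathrm{var}_t(\mu)$. By the van Trees inequality (Gill and Levit, 1995), $n$ times the Bayes risk is at least
$$\frac{n\bar V^2}{n\bar V+4\pi^2/\delta^2}\ge\bar V-4\pi^2n^{-1/5}.$$
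Since $4\pi^2<40$, taking $d$ large enough completes the proof. □

### 5.5. Proof of Theorem 5

The upper bound follows from Theorem 4 and (2). In the proof of the lower bound, all implied constants are universal.

Let $N$ be the largest power of two not exceeding $\min(n,\kappa/21)$. Put $m=\min(\Delta-3,\lfloor n/N\rfloor)$ and $d=mN$. Then $d\le n$, and $d$ is of order $\min(n,\kappa\Delta)$.

Take a connected graph on $N$ vertices with degrees at most three, whose Laplacian $L_0$ has its nonzero eigenvalues in $[\gamma_0,6]$ for a universal $\gamma_0>0$. Cubic expanders provide one for $N\ge4$ (Hoory, Linial and Wigderson, 2006), and the cases $N=1,2$ are trivial. Put $\Omega_0=L_0+I/N$.

Under $\mathbb P_0$, let $A,B\sim N(0,\Omega_0^{-1})$ and $Z\sim N(0,I_d)$ be independent. The coordinate averages $\bar A,\bar B$ have variance one, and each coordinate has variance at most $1+1/\gamma_0$. Join $Z_k$ to $A_{v(k)}$ and $B_{v(k)}$, using each vertex $v$ exactly $m$ times. All degrees are at most $\Delta$.

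For a small constant $\epsilon\le1/8$, set $a=\epsilon d^{1/2}/n$ and $w=(a/d)^{1/2}$. With $W=A+B$ and $\xi\in\{\pm1\}^d$, define
$$\frac{\mathrm d\mathbb P_\xi}{\mathrm d\mathbb P_0}\propto\exp\Big(w\sum_k\xi_kZ_kW_{v(k)}\Big),\qquad\mu=\bar A\bar B .$$
Let $\mathcal P$ consist of $\mathbb P_0$ and the $\mathbb P_\xi$. Since $a\le1/8$ and
$$\Big|2w\sum_k\xi_kZ_kW_{v(k)}\Big|\le\tfrac12|Z|^2+\frac{4a}N(|A|^2+|B|^2),$$
the precision matrix of $\mathbb P_\xi$ lies between $1/2$ and $3/2$ times that of $\mathbb P_0$. Its condition number is thus at most $21N\le\kappa$. Variances of linear forms are at most doubled, so $E\mu^2\le12$.

Under $\mathbb P_\xi$, we have $E(\mu\mid A,Z)=\bar A\,w\sum_k\xi_kZ_k$, which has second moment at most $12a$. By symmetry and (15), $\|\Pi\mu\|^2\le24a$. Under $\mathbb P_0$ the projection is zero.

Given $(A,B)$, the $Z_k$ are independent $N(w\xi_kW_{v(k)},1)$ under $\mathbb P_\xi$. The vector $A-B$ keeps its law and stays independent of $W$, whose precision matrix becomes $\Omega_0/2-aI/N$. Consequently
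$$\mathbb P_\xi\mu=a/(1-2a)\ge a,\qquad\mathbb P_0\mu=0.$$

It remains to compare the sampling laws. The relative changes in the precision eigenvalues of $W$ are $2a$ in one direction and at most $2a/(N\gamma_0)$ in the others. So the $n$ observations of $(A,B)$ contribute $O(na^2)$ to the Kullback–Leibler divergence from $\mathbb P_0^n$. Given them, the uniform mixture over $\xi$ contributes, by $\mathrm{KL}\le\log(1+\chi^2)$, at most
$$\sum_k\log\cosh(w^2|\mathbf W_{v(k)}|^2)\le\tfrac12w^4\sum_k|\mathbf W_{v(k)}|^4 .$$
This has expectation $O(n^2a^2/d)$. As $d\le n$, the total divergence is $O(\epsilon^2)$.

Fix $\epsilon$ so that the total variation distance is at most $1/2$. Le Cam's two-point bound then gives a maximum risk of at least $a^2/8$ over $\mathcal P$. The maximum excess over the information bound is therefore at least
$$\frac{na^2}8-24a=\frac{\epsilon^2d}{8n}-\frac{24\epsilon d^{1/2}}n\ge\frac{\epsilon^2d}{16n}$$
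once $d$ exceeds a universal constant. Dividing $\mu$ by $12^{1/2}$ completes the proof. □

## References

Alon, N., Benjamini, I. and Stacey, A. (2004). Percolation on finite graphs and isoperimetric inequalities. *Ann. Probab.* **32** 1727–1745.

Anshu, A., Arad, I. and Vidick, T. (2016). Simple proof of the detectability lemma and spectral gap amplification. *Phys. Rev. B* **93** 205142.

Caputo, P. and Morellini, M. (2025). Kac's program and relative entropy decay for nonlinear spin-exchange dynamics. arXiv:2511.05223.

Caputo, P. and Sinclair, A. (2023). Nonlinear dynamics for the Ising model. arXiv:2305.18788.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *Econom. J.* **21** C1–C68.

Diaconis, P. and Sturmfels, B. (1998). Algebraic algorithms for sampling from conditional distributions. *Ann. Statist.* **26** 363–397.

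Gao, J. (2015). Quantum union bounds for sequential projective measurements. *Phys. Rev. A* **92** 052331.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* **1** 59–79.

Grimmett, G. (2006). *The Random-Cluster Model*. Berlin: Springer.

Hoory, S., Linial, N. and Wigderson, A. (2006). Expander graphs and their applications. *Bull. Amer. Math. Soc.* **43** 439–561.

Huang, D. and Janson, L. (2020). Relaxing the assumptions of knockoffs by conditioning. *Ann. Statist.* **48** 3021–3042.

Janková, J. and van de Geer, S. (2018). Semiparametric efficiency bounds for high-dimensional models. *Ann. Statist.* **46** 2336–2359.

Johnson, O. (2020). Maximal correlation and the rate of Fisher information convergence in the central limit theorem. *IEEE Trans. Inform. Theory* **66** 4992–5002.

Kipnis, C. and Varadhan, S. R. S. (1986). Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. *Comm. Math. Phys.* **104** 1–19.

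Koltchinskii, V. and Zhilova, M. (2021). Estimation of smooth functionals in normal models: bias reduction and asymptotic efficiency. *Ann. Statist.* **49** 2577–2610.

Kuntz, J., Crucinio, F. R. and Johansen, A. M. (2022). Product-form estimators: exploiting independence to scale up Monte Carlo. *Stat. Comput.* **32** 12.

Lauritzen, S. L. (1996). *Graphical Models*. Oxford: Clarendon Press.

Mao, L. (2024). Robust improvement of efficiency using information on covariate distribution. *Electron. J. Stat.* **18** 4640–4666.

Mossel, E. and Sly, A. (2013). Exact thresholds for Ising–Gibbs samplers on general graphs. *Ann. Probab.* **41** 294–328.

Nualart, D. (2006). *The Malliavin Calculus and Related Topics*, 2nd ed. Berlin: Springer.

Portnoy, S. (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. *Ann. Statist.* **16** 356–366.

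Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statist. Med.* **16** 285–319.

Sly, A. (2010). Computational transition at the uniqueness threshold. In *Proc. 51st IEEE Symposium on Foundations of Computer Science* 287–296.

Wu, L. (2006). Poincaré and transportation inequalities for Gibbs measures under the Dobrushin uniqueness condition. *Ann. Probab.* **34** 1960–1989.

Xu, Z., Witten, D. and Shojaie, A. (2025). A unified framework for semiparametrically efficient semi-supervised learning. arXiv:2502.17741.

Zhang, A., Brown, L. D. and Cai, T. T. (2019). Semi-supervised inference: general theory and estimation of means. *Ann. Statist.* **47** 2538–2566.
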